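\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ss}{\mathcal S^\star}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathcal R}

\title{Minimax Regret Rules Out Asymptotic Normality:\\ The Price of Wald Inference in Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wald inference after a bandit experiment is usually justified by \emph{stability} of the pull counts, and stable algorithms are known to miss the minimax regret rate. Because stability is only a sufficient condition, this leaves open whether asymptotic normality itself has a cost. We show that it does, and we determine the cost. Under every algorithm with $O(\sqrt T)$ worst-case regret, the studentized mean of each tied optimal arm fails the central limit theorem. The failure has a universal size. At arbitrarily small nominal levels, the error probability is inflated by a factor of essentially $2$ or more for one-sided intervals, $3/2$ for two-sided intervals, and $2$ for the two-sample test. The one-sided constant is sharp. We then prove that keeping every Wald statistic within Kolmogorov distance $\eps$ of normal, at every fixed $K$-armed instance, has minimax regret $\Theta(\sqrt{KT\log(1/\eps)})$. The matching algorithm also attains the Lai--Robbins constant. When tied arms have equal variances, its Wald bounds have at least nominal asymptotic coverage at all one-sided levels between $\eps$ and $1/4$. Thus valid $95\%$ intervals are compatible with optimal regret rates, while a central limit theorem is not. The lower bounds follow from one exact identity, obtained by averaging over the scale of the gap.
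\end{abstract}

\section{Introduction}

A bandit experiment is often followed by an ordinary statistical analysis. The analyst computes a sample mean and a standard error for each arm and consults a normal table. The sample sizes were chosen from the same rewards, so this step needs a justification.

The standard justification is the stability condition of Lai and Wei~\cite{LW}: each pull count is asymptotically deterministic. UCB-type rules are stable~\cite{KZ,KhZ}. Building on~\cite{HPK}, Yan and Zhong~\cite{YZ} showed that Thompson sampling (TS) becomes stable when it is made optimistic. They obtain a central limit theorem (CLT) for every arm at every fixed instance, including instances with several optimal arms. These algorithms use an exploration parameter that diverges with the horizon, and they pay for it in regret.

For stability this payment is unavoidable. Praharaj and Khamaru~\cite{PK} proved that a large family of minimax-optimal algorithms is unstable, and raised the question of whether a CLT really needs stability. Chen and Lu~\cite{CL} extended the instability result to general minimax-rate algorithms. They concluded that asymptotic normality is likely to fail, or at least cannot be reached by the usual argument.

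Instability alone does not settle the matter. A design with a random sample size can have an exactly normal Wald statistic. Moreover, the CLT in question constrains only a one-dimensional law at a fixed instance, which seems to leave an algorithm much room to cancel the effects of its own adaptivity. We therefore ask:
\begin{center}
How much regret must an arbitrary algorithm, stable or not,\\ pay for Wald inference to be valid?
\end{center}

\subsection{Contributions}

Let $d_{a,T}$ be the Kolmogorov distance between the Wald statistic of arm $a$ and $\mathcal N(0,1)$. Among algorithms with $\limsup_T d_{a,T}\le\eps$ for every arm of every fixed instance, we show that the best worst-case regret as $T\to\infty$ is
\begin{equation}\label{eq:intro}
\Theta\bigl(\sqrt{KT\log(1/\eps)}\bigr),
\end{equation}
with universal constants. There are four parts to this work.
\begin{itemize}
\item \textbf{No minimax-rate algorithm has a CLT at a tie.} Theorem~\ref{thm:clt} applies to each tied optimal arm at each instance, and assumes nothing about the form of the algorithm. It confirms the expectation of~\cite{CL}. It is also quantitative. If the regret at gap $h/\sqrt T$ is $O(h^\gamma\sqrt T)$, then the ratio of the lower tail to the normal tail has limit superior at least $2/(1+\gamma)$. For the minimax rate this factor is $2$, which cannot be improved. The type~I error of the two-sample test is doubled in the same sense (Theorem~\ref{thm:two}).

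\item \textbf{The price of approximate normality.} At a $K$-way tie, regret $\rho\sqrt{KT}$ forces a Kolmogorov distance of at least $ce^{-C\rho^2}$ (Theorem~\ref{thm:lower}). This gives the lower bound in~\eqref{eq:intro}.

\item \textbf{Valid intervals at optimal regret rates.} Theorem~\ref{thm:upper} gives an algorithm that attains~\eqref{eq:intro} and the Lai--Robbins constant. In the reward model of~\cite{YZ}, its unmodified Wald bounds are asymptotically valid at all one-sided levels in $[\eps,1/4]$. At a fixed confidence level, neither stability nor a diverging regret overhead is needed.

\item \textbf{A scale identity.} Averaging likelihood ratios against $dh/h$ gives a function of the Wald statistic alone. The law of this statistic at one instance therefore constrains the allocation at all nearby gaps (Lemma~\ref{lem:identity}).
\end{itemize}

As in~\cite{YZ}, coverage is understood at fixed instances. This makes the lower bounds stronger than their uniform counterparts. The upper bound makes no claim of uniform coverage near ties.

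\subsection{Related Work}

\paragraph{Stability and its cost.}
The closest results are those of~\cite{PK,CL}, discussed above, and their continuation in~\cite{WYZ}. They concern the variability of pull counts, whereas our lower bounds concern the Wald statistic. Halder et al.~\cite{HSC} obtain stability and a quantitative CLT by regularization. Wang, Chen and Lu~\cite{WCL} compute the bias of stable index policies and find a regret--bias tradeoff within that class. A separate tradeoff, between regret and estimation accuracy or interval length, is studied in~\cite{SW,Geo}.

\paragraph{Non-normal limits.}
Zhang, Janson and Murphy~\cite{ZJM} proved non-normality for several batched policies. Han~\cite{Han} described the limit law for vanilla TS through a stochastic differential equation and gave numerical evidence that it is not Gaussian. These results treat particular algorithms. Reweighted estimators~\cite{Had} and confidence sequences~\cite{How} change the inferential procedure, and our lower bounds do not apply to them.

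\paragraph{Techniques.}
The passage to a limit experiment follows Le Cam; see~\cite{HP} for adaptive designs. Integrating likelihood ratios over the parameter is the method of mixtures~\cite{Rob}, and Woodroofe~\cite{Woo} used parameter averaging to study coverage in sequential designs. Our algorithm uses a variant of MOSS~\cite{AB}, analyzed as in~\cite[Chapter~9]{LS}, and a cumulative-reward safeguard of the kind used in conservative bandits~\cite{Wu}.

\subsection{Notations}
We write $\phi,\Phi,\bPhi$ for the standard normal density, distribution function and upper tail, and $z_\alpha=\bPhi^{-1}(\alpha)$. The letter $Z$ denotes a standard normal variable, and $\log_+x=\max\{\log x,0\}$. Unless stated otherwise, $c,C>0$ are universal constants that may change between occurrences.

\section{Preliminaries}

\subsection{Multi-armed Bandit}
An instance $\nu=(\nu_1,\dots,\nu_K)$ consists of reward laws with means $\mu_a$ and variances $\sigma_a^2>0$ whose centered versions are $1$-sub-Gaussian. Arm $a$ has an i.i.d.\ stream with law $\nu_a$, the streams are independent, and each pull reveals the next entry. An algorithm may be randomized and may depend on the horizon $T$.

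Let $\mu^\star=\max_a\mu_a$, $\Delta_a=\mu^\star-\mu_a$, $\Ss=\{a:\Delta_a=0\}$ and $m=|\Ss|$. If $N_{a,t}$ counts the pulls of $a$ in the first $t$ rounds, the regret is $\Reg_\nu(T)=\sum_a\Delta_a\E N_{a,T}$.

The lower bounds use regret only on perturbations of a single arm.

\begin{definition}[Local regret]
For $a\in\Ss$ and $h\in\mathbb R$, obtain $\nu^{a,h,T}$ from $\nu$ by replacing $\nu_a(dx)$ with the probability law proportional to $e^{hx/(\sigma_a\sqrt T)}\nu_a(dx)$. Set
\[
r_a(h):=\limsup_{T\to\infty}\frac{\Reg_{\nu^{a,h,T}}(T)}{\sigma_a\sqrt T}.
\]
\end{definition}

The perturbation moves the mean by $(1+o(1))\sigma_ah/\sqrt T$. Gaussian laws of a given variance, Bernoulli laws, and laws on $[0,1]$ are each closed under it. If an algorithm has $O(\sqrt T)$ worst-case regret on a class containing these perturbations, then $r_a$ is bounded.

\subsection{Adaptive Inference and Stability}
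Let $\widehat\mu_{a,T}$ and $\widehat\sigma_{a,T}$ be the sample mean and sample standard deviation of arm $a$. Define
\[
W_{a,T}:=\frac{\sqrt{N_{a,T}}\,(\widehat\mu_{a,T}-\mu_a)}{\widehat\sigma_{a,T}},
\qquad
d_{a,T}:=\sup_x\bigl|\PP(W_{a,T}\le x)-\Phi(x)\bigr|.
\]
Undefined statistics are set to zero. The level $1-\alpha$ Wald interval misses $\mu_a$ when $|W_{a,T}|>z_{\alpha/2}$.

Arm $a$ is \emph{stable} if $N_{a,T}/n_T\to1$ in probability for some deterministic $n_T\to\infty$. In that case $d_{a,T}\to0$~\cite{Ans,LW}.

\section{Fast Learning and Wald Inference}

\subsection{Tail Doubling: An Illustrative Example}\label{sec:example}
Consider two unit-variance Gaussian arms and the following classical rule~\cite{Vog}. Pull the arms in pairs until their reward sums differ by at least $\sqrt T$, and then keep the leader.

A very negative value of $W_{1,T}$ occurs mainly when arm~1 is dropped early. The rule stops as soon as a random walk reaches a barrier. By reflection, reaching a barrier before a given time is about twice as likely as being beyond it at that time.

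\begin{proposition}\label{prop:example}
This rule has $O(\sqrt T)$ regret uniformly over means in $[0,1]^2$. When $\mu_1=\mu_2$, the statistic $W_{1,T}$ converges in law to a variable $W$ with $\PP(W<-x)/\bPhi(x)\to2$ as $x\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:example}. Theorem~\ref{thm:clt} shows that no minimax-rate algorithm can reduce this factor.

\subsection{Guarded Rebalancing}\label{sec:alg}
The inflation can, however, be confined to the far tail. Fix $\eps\in(0,1/4]$ and put
\[
L=12+3\log(1/\eps),\qquad \omega=\bigl(2\log(1/\eps)\bigr)^{-1/2},\qquad n_0=T/K,\qquad T_1=\lceil T/300\rceil,
\]
\[
\lambda(n)=2\sqrt{L+2\log\bigl(3+|\log_2(n/n_0)|\bigr)},
\qquad
b(n)=\frac{\sqrt{2\log_+(n_0/n)}+2\lambda(n)}{\sqrt n}.
\]
The \emph{index rule} pulls each arm once. It then pulls an arm maximizing its sample mean plus $b(n)$, where $n$ is that arm's current count.

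\begin{algorithm}[ht]
\caption{Guarded rebalancing}\label{alg}
\textbf{Stage 1.} Run the index rule for $T_1$ rounds. Let $\bar R$ be the average reward collected and $S=\{a:N_{a,T_1}\ge\sqrt T\}$. If $|S|\le1$, go to Stage~3.

\smallskip
\textbf{Stage 2.} Put $q=\lfloor T/(4|S|)\rfloor$. Pair the arms of $S$ uniformly at random, leaving one out if $|S|$ is odd. Independently draw $f$ uniformly from $S$.
\begin{enumerate}
\item Pull each arm of $S$ until its count is at least $q$.
\item For each pair, compute the two-sample Wald statistic $Y$ from the first $q$ rewards of its two arms. With probability $\pi(Y)=\frac\eps4(1+\cos\omega Y)$, give the pair the targets $(q,3q)$ or $(3q,q)$, chosen by a fair coin. Otherwise give it $(2q,2q)$. An unpaired arm has target $2q$. Pull each arm until its count is at least its target.
\item Pull $f$ in all remaining rounds.
\end{enumerate}
\emph{Guard.} If the first $j$ rewards of Stage~2 ever sum to less than $j\bar R-50\sqrt{TL}$, go to Stage~3 at once.

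\smallskip
\textbf{Stage 3.} Resume the index rule from its state at time $T_1$, ignoring Stage~2 data, until round $T$.
\end{algorithm}

The Wald statistics use all collected rewards. At a tie, Stage~2 usually erases the imbalance created in Stage~1. The guard limits the loss when the arms of $S$ are not really tied. The randomized targets make the tails of $W_{a,T}$ slightly lighter, which compensates for the rare runs on which rebalancing fails. The constants have not been optimized.

\section{Theoretical Guarantees}

\paragraph{Failure of the central limit theorem.}

\begin{theorem}[Tail inflation]\label{thm:clt}
Fix any algorithm, any instance with $m\ge2$, and any $a\in\Ss$. Suppose that $r_a(h)=O(|h|^\gamma)$ as $|h|\to\infty$ for some $\gamma\in(-1,1)$. Then $(W_{a,T})_T$ is tight, and every subsequential limit $W$ satisfies
\[
\limsup_{x\to\infty}\frac{\PP(W<-x)}{\bPhi(x)}\ge\frac{2}{1+\gamma},
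\qquad
\limsup_{x\to\infty}\frac{\PP(|W|>x)}{2\bPhi(x)}\ge\frac{3+\gamma}{2(1+\gamma)}.
\]
In particular, no subsequence of $W_{a,T}$ converges to $\mathcal N(0,1)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:clt}. \end{proof}

Minimax-rate algorithms satisfy the hypothesis with $\gamma=0$. For each $\kappa<3/2$ there are then arbitrarily small $\alpha$ at which the miscoverage of the Wald interval has limit superior greater than $\kappa\alpha$. So the intervals cannot even be conservative at all levels. This covers, for example, TS with Gaussian priors on $[0,1]$-valued rewards~\cite{AG}.

Faster learning causes more inflation. The gap-dependent bound for MOSS~\cite{AB} gives $r_a(h)=O(\log|h|/|h|)$. Every $\gamma>-1$ is then allowed, and the tail ratio is unbounded. In the other direction, a CLT for one tied arm at one instance implies that $r_a(h)$ is not $O(|h|^\gamma)$ for any $\gamma<1$. For comparison, splitting the rounds equally between two arms has local regret $|h|/2$.

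\begin{theorem}[Two-sample test]\label{thm:two}
Suppose an algorithm has $O(\sqrt T)$ regret uniformly over unit-variance Gaussian instances with means in $[0,1]^K$. Let $\PP_u$ denote the instance with means $(u,u,0,\dots,0)$, and let
\[
Y_T=\frac{\widehat\mu_{1,T}-\widehat\mu_{2,T}}{\sqrt{\widehat\sigma_{1,T}^2/N_{1,T}+\widehat\sigma_{2,T}^2/N_{2,T}}}.
\]
For every $\kappa<2$ there are arbitrarily small $\alpha>0$ such that
\[
\limsup_{T\to\infty}\PP_u\bigl(|Y_T|>z_{\alpha/2}\bigr)>\kappa\alpha
\]
for a set of $u\in[1/3,2/3]$ of positive Lebesgue measure.
\end{theorem}
\begin{proof} See Appendix~\ref{app:two}. \end{proof}

\paragraph{The price of approximate normality.}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix any algorithm and any instance with $m\ge2$. If $r_a(h)\le\rho\sqrt m$ for all $a\in\Ss$ and $h>0$, then
\[
\liminf_{T\to\infty}\ \max_{a\in\Ss}d_{a,T}\ge c\,e^{-C\rho^2}.
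\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\eps\in(0,1/4]$ and every instance, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] For all $T\ge K$, $\ \Reg_\nu(T)\le C\sqrt{KT\log(1/\eps)}+C\sum_a\Delta_a$.
\item[(b)] $\limsup_T\Reg_\nu(T)/\log T\le\sum_{a\notin\Ss}2/\Delta_a$.
\item[(c)] For every arm, $\limsup_Td_{a,T}\le\eps$. If $a\notin\Ss$ or $m=1$, then $d_{a,T}\to0$.
\item[(d)] If the optimal arms have equal variances, then for every arm and every $\alpha\in[\eps,1/4]$,
\[
\limsup_T\PP(W_{a,T}>z_\alpha)\le\alpha,\qquad \limsup_T\PP(W_{a,T}<-z_\alpha)\le\alpha.
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

The constant in (b) is optimal for unit-variance Gaussian rewards~\cite{LR}. The variance condition in (d) holds for Bernoulli rewards and for the common-noise model of~\cite{YZ}. In that model, $\eps=0.025$ gives valid $95\%$ Wald intervals for every arm at every fixed instance, together with the minimax rate and the Gaussian Lai--Robbins constant.

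\begin{corollary}[Minimax price]\label{cor}
Let $\mathcal P_K$ be the instances with means in $[0,1]^K$. Let $V(K,\eps)$ be the infimum of $\limsup_TT^{-1/2}\sup_{\nu\in\mathcal P_K}\Reg_\nu(T)$ over algorithms with $\limsup_Td_{a,T}\le\eps$ for every arm of every instance in $\mathcal P_K$. For all $K\ge2$ and $\eps\in(0,1/4]$,
\[
c\sqrt{K\log(1/\eps)}\le V(K,\eps)\le C\sqrt{K\log(1/\eps)}.
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}(a) and (c). Applying Theorem~\ref{thm:lower} to $K$ arms with law $\mathcal N(1/2,1)$ gives $\eps\ge c\exp\{-CV(K,\eps)^2/K\}$. This is the lower bound when $\eps$ is below a universal constant. For larger $\eps$, use the classical bound $V(K,\eps)\ge\sqrt{K-1}/27$~\cite[Theorem~15.2]{LS}.
\end{proof}

\section{Proof Overview}

\subsection{Proof Overview of the Lower Bounds}

\paragraph{Step 1: average over the scale of the gap.}
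Along a subsequence, $(N_{a,T}/T,W_{a,T})$ converges to a pair $(\tau,W)$. The perturbation $h$ has limiting likelihood ratio $\exp\{h\sqrt\tau W-h^2\tau/2\}$, which defines a law $\PP_h$. The measure $dh/h$ is unchanged by the substitution $v=h\sqrt\tau$, so this substitution removes $\tau$. For $s>0$ define
\begin{equation}\label{eq:defs}
k_s(w):=\int_0^s\bigl(e^{vw-v^2/2}-1\bigr)\frac{dv}{v},
\qquad
A_\pm(s):=\int_s^\infty\PP_{\pm h}\Bigl(\tau\le\frac{s^2}{h^2}\Bigr)\frac{dh}{h}.
\end{equation}
We obtain the identity
\begin{equation}\label{eq:identity}
\E k_s(\pm W)=A_\pm(s)-\tfrac12\E\log(1/\tau).
\end{equation}
The left side depends only on the marginal law of $W$, and it vanishes if $W$ is standard normal.

\paragraph{Step 2: make the arm worse.}
Bounded local regret forces $\tau\lesssim1/h$ under $\PP_{-h}$. The probability in $A_-(s)$ is then close to one for $s\le h\ll s^2$, so $A_-(s)\ge\log s-O(1)$. One additional copy of the normal tail contributes about $\log s$ to the left side of~\eqref{eq:identity}. This is the source of the factor $2$.

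\paragraph{Step 3: make the arm better.}
At an $m$-way tie, some arm has $\E\log(1/\tau)\ge\log m$. If its local regret is at most $\rho\sqrt m$, then $A_+(s)$ falls below $\frac12\log m$ by a constant once $s$ is a large multiple of $1+\rho$. So $k_s$ separates $W$ from $Z$. The growth of $k_s$ converts this into a Kolmogorov distance of $e^{-O(s^2)}$.

\subsection{Proof Overview of Theorem~\ref{thm:upper}}
The index rule has regret $O(\sqrt{KTL}+\sum_a\Delta_a)$, so $\bar R$ is close to $\mu^\star$. The guard then bounds the regret of Stage~2 whatever arms it pulls.

At a tie, each optimal arm essentially reaches its planned count except with probability $O(e^{-L})$. The count of $f$ depends on all $m$ arms, but a given arm is $f$ with probability only $1/m$. This cancels the union bound and avoids a factor $\sqrt{\log K}$. Finally, an exact Gaussian calculation shows that the randomized targets lower each tail probability in part~(d) by at least $c\eps^3$, which exceeds the failure probability.

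\section{Conclusion}
The regret cost seen in stable bandit algorithms is a cost of asymptotic normality itself. No minimax-rate algorithm has a CLT for a tied optimal arm, and accuracy $\eps$ multiplies the minimax regret by $\Theta(\sqrt{\log(1/\eps)})$. The unavoidable error lies in the far tail, so intervals at conventional levels can remain valid at optimal regret rates. The leading constant in Corollary~\ref{cor} remains open, as does the corresponding price in linear bandits and Markov decision processes.

\appendix

\section{Proofs of the Lower Bounds}

\subsection{The Limit Experiment and the Scale Identity}
Call a random pair $(\tau,X)\in[0,1]\times\mathbb R$ a \emph{limit pair} if $\Lambda_h:=e^{hX-h^2\tau/2}$ has mean one for every $h\in\mathbb R$. Write $d\PP_h=\Lambda_h\,d\PP$, with expectation $\E_h$. If $\tau>0$ almost surely, put $W=X/\sqrt\tau$.

\begin{lemma}\label{lem:limit}
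Let $m\ge2$ and $a\in\Ss$. Let $\xi_1,\xi_2,\dots$ be the stream of arm $a$, standardized to mean zero and variance one. Put $\tau_T=N_{a,T}/T$ and $X_T=T^{-1/2}\sum_{i\le N_{a,T}}\xi_i$. Every subsequence has a further subsequence along which $(\tau_T,X_T)$ converges in law to a limit pair satisfying
\begin{align}
&h\,\E_h(1-\tau)\le r_a(h),\qquad h\,\E_{-h}\tau\le r_a(-h) &&(h>0),\label{eq:reg}\\
&\PP(\tau\le t)^2\le2e\sqrt t\;r_a(t^{-1/2}) &&(0<t\le1/2).\label{eq:small}
\end{align}
If $\tau>0$ almost surely, then $W_{a,T}$ converges in law to $W$ along this subsequence.
\end{lemma}

\begin{proof}
Wald's identity gives $\E X_T^2=\E\tau_T\le1$, so a convergent subsequence exists. Let $\psi(\eta)=\log\E e^{\eta\xi_1}$. Then $\psi\ge0$ and $\psi(\eta)=\eta^2/2+O(|\eta|^3)$. The likelihood ratio of the history under $\nu^{a,h,T}$ is
\[
\Lambda_{h,T}=\exp\{hX_T-T\tau_T\psi(h/\sqrt T)\}.
\]
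Since $\Lambda_{h,T}^2\le\Lambda_{2h,T}\exp\{T\psi(2h/\sqrt T)\}$, these ratios are bounded in $L^2$ for fixed $h$. Hence $\E\Lambda_h=1$ and $\E[\Lambda_{h,T}\tau_T]\to\E_h\tau$.

Let $h>0$. Under $\nu^{a,h,T}$, every arm other than $a$ has gap at least $(1+o(1))\sigma_ah/\sqrt T$. Under $\nu^{a,-h,T}$, arm $a$ has gap $(1+o(1))\sigma_ah/\sqrt T$, because another arm still has mean $\mu^\star$. This proves~\eqref{eq:reg}.

Take $h=t^{-1/2}$. Since $\Lambda_h^{-1}=\Lambda_{-h}e^{h^2\tau}$, the Cauchy--Schwarz and Markov inequalities give
\[
\PP(\tau\le t)^2\le\E[\Lambda_h^{-1};\tau\le t]\;\PP_h(\tau\le t)\le 2e\,\E_h(1-\tau).
\]
This proves~\eqref{eq:small}. Finally, if $\tau>0$, then $N_{a,T}\to\infty$ in probability, so $\widehat\sigma_{a,T}\to\sigma_a$ in probability by the strong law. The continuous mapping theorem gives the last claim.
\end{proof}

\begin{lemma}[Scale identity]\label{lem:identity}
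For a limit pair with $\E\log(1/\tau)<\infty$, identity~\eqref{eq:identity} holds for every $s>0$, with both sides in $(-\infty,\infty]$. Also $\E k_s(Z)=0$.
\end{lemma}

\begin{proof}
Substitute $v=h\sqrt\tau$ in~\eqref{eq:defs} and split the integral at $h=s$:
\[
k_s(W)=\int_0^{s/\sqrt\tau}(\Lambda_h-1)\frac{dh}h
=\int_0^s(\Lambda_h-1)\frac{dh}h+\int_s^\infty\Lambda_h\mathbf 1\Bigl\{\tau\le\frac{s^2}{h^2}\Bigr\}\frac{dh}h-\frac12\log\frac1\tau.
\]
We have $\Lambda_h^2\le e^{h^2}\Lambda_{2h}$, so $\E|\Lambda_h-1|\le(e^{h^2}-1)^{1/2}$. By Fubini's theorem, the first term on the right is integrable with mean zero. By Tonelli's theorem, the second has mean $A_+(s)$. For the other sign, replace $X$ by $-X$. For the last claim, use the limit pair $(1,Z)$.
\end{proof}

The function $k_s$ is increasing, with
\begin{equation}\label{eq:deriv}
k_s'(w)=\int_0^se^{vw-v^2/2}\,dv=\frac{\Phi(w)-\Phi(w-s)}{\phi(w)}.
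\end{equation}
Since $\E k_s(Z)=0$, the tail-integral formula gives
\begin{equation}\label{eq:tails}
\E k_s(\pm W)=\int_{\mathbb R}\bigl[\PP(\pm W>w)-\bPhi(w)\bigr]k_s'(w)\,dw.
\end{equation}

\begin{lemma}\label{lem:inflate}
Consider a limit pair with $\E\log(1/\tau)<\infty$. Suppose that $A_\pm(s)\ge\ell_\pm\log s-O(1)$ as $s\to\infty$, where $\ell_->0$ and $\ell_+\ge0$. Then
\[
\limsup_{x\to\infty}\frac{\PP(W<-x)}{\bPhi(x)}\ge1+\ell_-,
\qquad
\limsup_{x\to\infty}\frac{\PP(|W|>x)}{2\bPhi(x)}\ge1+\frac{\ell_++\ell_-}2.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:deriv} and $\bPhi(w)\le\phi(w)/w$, for $s\ge1$,
\begin{equation}\label{eq:logs}
\int_1^\infty\bPhi(w)k_s'(w)\,dw\le\int_1^\infty\bPhi(w-s)\frac{dw}w\le\log s+1.
\end{equation}
Suppose the first claim fails. Then there are $\kappa\in[1,1+\ell_-)$ and $x_0\ge1$ with $\PP(-W>w)\le\kappa\bPhi(w)$ for $w\ge x_0$. On $(-\infty,x_0]$, the integrand in~\eqref{eq:tails} is at most $\Phi(w)^2/\phi(w)$, which is integrable there and does not depend on $s$. Hence $\E k_s(-W)\le(\kappa-1)\log s+O(1)$. This contradicts~\eqref{eq:identity}.

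For the second claim, use the even function $g_s(w)=k_s(w)+k_s(-w)$. It satisfies $0\le g_s'\le k_s'\le1/\phi$ on $[0,\infty)$. If $\kappa\ge1$ and $\PP(|W|>w)\le2\kappa\bPhi(w)$ for all large $w$, then~\eqref{eq:logs} gives
\[
\E g_s(W)=\int_0^\infty\bigl[\PP(|W|>w)-2\bPhi(w)\bigr]g_s'(w)\,dw\le2(\kappa-1)\log s+O(1).
\]
Adding the two identities~\eqref{eq:identity} shows that $2(\kappa-1)\ge\ell_++\ell_-$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}
Take any limit pair from Lemma~\ref{lem:limit}. By~\eqref{eq:small}, $\PP(\tau\le t)=O(t^{(1-\gamma)/4})$ as $t\to0$. Thus $\tau>0$ almost surely and $\E\log(1/\tau)<\infty$. It follows that $(W_{a,T})$ is tight and that each of its subsequential limits arises from such a pair.

Let $M$ satisfy $r_a(-h)\le Mh^\gamma$ for large $h$. By~\eqref{eq:reg} and Markov's inequality, $\PP_{-h}(\tau>s^2/h^2)\le Mh^{1+\gamma}/s^2$. For large $s$, therefore,
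\begin{equation}\label{eq:Aminus}
A_-(s)\ge\int_s^{s^{2/(1+\gamma)}}\Bigl(1-\frac{Mh^{1+\gamma}}{s^2}\Bigr)\frac{dh}h\ge\frac{1-\gamma}{1+\gamma}\log s-\frac M{1+\gamma}.
\end{equation}
Apply Lemma~\ref{lem:inflate} with $\ell_-=(1-\gamma)/(1+\gamma)$ and $\ell_+=0$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
Let the worst-case regret be at most $M\sqrt T$. Draw $u$ uniformly from $[1/3,2/3]$ and run the algorithm with means $(u+\delta,u,0,\dots,0)$, where $\delta=h/\sqrt T$. Call the resulting law of the history $Q_{h,T}$.

Suppress $T$ in the counts and sample means. Put $N=N_1+N_2$, $I=N_1N_2/N$ and $D=\widehat\mu_1-\widehat\mu_2$, and let $\bar y$ be the pooled mean of the two arms. Set $I=ID=0$ if either count is zero. From
\[
N_1(\widehat\mu_1-u-\delta)^2+N_2(\widehat\mu_2-u)^2=I(D-\delta)^2+N(\bar y-\delta N_1/N-u)^2
\]
we get, on $\{N>0\}$,
\[
\frac{dQ_{h,T}}{dQ_{0,T}}=e^{\delta ID-\delta^2I/2}\,\frac{p(\bar y-\delta N_1/N)}{p(\bar y)},
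\qquad
p(y):=\int_{1/3}^{2/3}\sqrt N\,\phi\bigl(\sqrt N(y-v)\bigr)\,dv.
\]
Under $Q_{0,T}$, the regret bound gives $N/T\to1$, and hence $\bar y-u\to0$, in probability. Both values of $p$ therefore tend to one.

Put $\tau_T=I/T$ and $X_T=ID/\sqrt T$. These are tight, because $|ID|\le N_1|\widehat\mu_1-u|+N_2|\widehat\mu_2-u|$. For fixed $u$, the likelihood ratio has second moment at most $e^{h^2}$. By Jensen's inequality, so does the ratio of the mixtures. Hence $(\tau_T,X_T)$ converges along a subsequence to a limit pair.

We have $\frac12\min\{N_1,N_2\}\le I\le\min\{N_1,N_2\}$. The upper bound gives $|h|\,\E_h\tau\le M$ for both signs of $h$. As in~\eqref{eq:Aminus}, this implies $A_\pm(s)\ge\log s-M$. For each $u$, each $a\in\{1,2\}$ and $t\le1/2$, inequality~\eqref{eq:small} gives
\[
\limsup_T\PP_u(N_a\le tT)\le(2eM)^{1/2}t^{1/4}.
\]
Averaging over $u$ and using the lower bound on $I$ yields $\PP(\tau<t)=O(t^{1/4})$. Thus $\E\log(1/\tau)<\infty$, both sample variances are consistent, and $Y_T$ converges in law to $W$ along the subsequence.

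By Lemma~\ref{lem:inflate} with $\ell_\pm=1$, there are arbitrarily small $\alpha$ with $\PP(|W|>z_{\alpha/2})>\kappa\alpha$. The portmanteau theorem and the reverse Fatou lemma show that the average over $u$ of $\limsup_T\PP_u(|Y_T|>z_{\alpha/2})$ exceeds $\kappa\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\eps$ be the limit inferior in the statement. Choose a subsequence attaining it on which one fixed arm $a\in\Ss$ has $\E N_{a,T}\le T/m$. Apply Lemma~\ref{lem:limit}. By~\eqref{eq:small}, $\E\log(1/\tau)<\infty$. We also have $\E\tau\le1/m$ and $\sup_x|\PP(W\le x)-\Phi(x)|\le\eps$.

\paragraph{Step 1: an upper bound on $\E k_s(W)$.}
Let $s=100(1+\rho)$ and $y_0=0.8\sqrt m$. Since $m\ge2$, we have $y_0-1\ge\sqrt m/11$. For $y>1$, \eqref{eq:reg} and Markov's inequality give
\[
\PP_{sy}(\tau\le y^{-2})\le\frac{\rho\sqrt m}{s}\cdot\frac{y}{y^2-1}.
\]
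Substituting $h=sy$ in~\eqref{eq:defs},
\[
A_+(s)\le\log y_0+\frac{\rho\sqrt m}s\int_{y_0}^\infty\frac{dy}{(y-1)^2}\le\frac12\log m+\log0.8+0.11.
\]
Jensen's inequality gives $\E\log(1/\tau)\ge\log m$. By~\eqref{eq:identity},
\begin{equation}\label{eq:neg}
\E k_s(W)\le-1/10.
\end{equation}

\paragraph{Step 2: a tail bound that does not depend on $m$.}
Let $x\ge1$ and $y=\sqrt x$. Markov's inequality gives $\PP(\tau>y/m)\le1/y$, and~\eqref{eq:small} gives $\PP(\tau\le1/(ym))\le(2e\rho)^{1/2}y^{-1/4}$. If $1/(ym)<\tau\le y/m$ and $W\le-x$, then $\Lambda_h\ge e^{y-1/2}$ for $h=-\sqrt{m/y}$. This event has probability at most $e^{1/2-y}$. Altogether,
\begin{equation}\label{eq:left}
\PP(W\le-x)\le C(1+\rho)^{1/2}x^{-1/8}.
\end{equation}

\paragraph{Step 3: a lower bound on $\E k_s(W)$.}
The bracket in~\eqref{eq:tails} is at least $-\min\{\eps,\bPhi(w),\PP(W\le w)\}$. By~\eqref{eq:deriv}, $k_s'(w)\le se^{sw}$ for $w\ge0$ and $k_s'(w)\le\min\{2,1/|w|\}$ for $w<0$. Using $\min\{\eps,p\}\le\sqrt{\eps p}$ and~\eqref{eq:left},
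\[
-\E k_s(W)\le\sqrt\eps\left(\int_0^\infty se^{sw-w^2/4}\,dw+2+C(1+\rho)^{1/4}\int_1^\infty x^{-17/16}\,dx\right)\le C\sqrt\eps\,se^{s^2}.
\]
Comparing with~\eqref{eq:neg} gives $\eps\ge ce^{-C\rho^2}$. \qed

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}
At gap $\Delta\le1$, the better arm's reward sum minus the other's is a random walk with $\mathcal N(\Delta,2)$ steps. It reaches $-\sqrt T$ with probability at most $e^{-\Delta\sqrt T}$, so wrong commitments cost at most $T\Delta e^{-\Delta\sqrt T}\le\sqrt T$. By Wald's identity, the regret of the paired rounds is the mean of the stopped walk. This is at most $\sqrt T$ plus the expected largest absolute step, which is $O(\sqrt T)$.

At a tie, apply Donsker's theorem. Let $B_1,B_2$ be the limiting Brownian motions, let $D=B_1-B_2$, and let $\zeta$ be the exit time of $D$ from $(-1,1)$. The process $(B_1+B_2)/2$ is independent of $D$. There are three cases.

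If $\zeta\ge1/2$, then $W\ge(Z-1)/\sqrt2$ for a standard normal $Z$. If $\zeta<1/2$ and $D(\zeta)=1$, then given $\zeta$ the variable $W=B_1(1-\zeta)/\sqrt{1-\zeta}$ is normal with mean at least $1/2$ and variance at most one. Each of these cases contributes $o(\bPhi(x))$ to $\PP(W<-x)$.

On $E=\{\zeta<1/2,\ D(\zeta)=-1\}$ we have $W=(Z-U)/\sqrt2$, where $U=(2\zeta)^{-1/2}$ and $Z$ is independent of $D$. By reflection, $p(y):=\PP(E,\,U>y)$ lies between $2\bPhi(y)-2\bPhi(3y)$ and $2\bPhi(y)$ for $y\ge1$. This case contributes $\E p(\sqrt2x+Z)$. Now $\E\bPhi(\sqrt2x+Z)=\bPhi(x)$, and $\PP(\sqrt2x+Z\le y)=o(\bPhi(x))$ for each fixed $y$. The contribution is therefore $(2+o(1))\bPhi(x)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the standard maximal inequality: a martingale $M_j$ started at zero with conditionally $1$-sub-Gaussian increments satisfies
\begin{equation}\label{eq:max}
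\PP\Bigl(\max_{j\le n}M_j\ge y\Bigr)\le e^{-y^2/(2n)}\qquad(y>0).
\end{equation}
Differentiating in $\log n$ and using $L\ge12$ shows that $\lambda(n)n^{-1/10}$ is decreasing. The definitions also give, for a universal $C_1\ge1$,
\begin{equation}\label{eq:bonus}
b(n)\le C_1\sqrt{Ln_0}\,/\min\{n,n_0\}.
\end{equation}

\subsection{The Index Rule}
In this subsection the index rule runs for all $T$ rounds. Let $\widehat\mu_a(n)$ be the mean of the first $n$ rewards of arm $a$, and let $I_a(n)=\widehat\mu_a(n)+b(n)$. Fix $a^\star\in\Ss$ and define
\[
D=\max_{1\le n\le T}\bigl(\mu^\star-I_{a^\star}(n)\bigr)_+,
\qquad
\kappa_a(\delta)=\#\{1\le n\le T:I_a(n)\ge\mu^\star-\delta\}.
\]
On $\{D\le\delta\}$ we have $N_{a,T}\le1+\kappa_a(\delta)$. For $j\in\mathbb Z$ let $\mathcal B_j=(2^jn_0,2^{j+1}n_0]$. On this block $\lambda(n)^2\ge4L+8\log(2+|j|)$, and~\eqref{eq:max} gives, for either sign,
\begin{equation}\label{eq:block}
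\PP\bigl(\exists n\in\mathcal B_j:\ \pm\sqrt n\,(\widehat\mu_a(n)-\mu_a)\ge y\bigr)\le e^{-y^2/4}.
\end{equation}

\begin{lemma}\label{lem:minimax}
The index rule has regret at most $C\sqrt{KTL}+\sum_a\Delta_a$.
\end{lemma}

\begin{proof}
Let $g_j=\inf_{n\in\mathcal B_j}\sqrt n\,b(n)$. Then $e^{-g_j^2/4}\le2^{(j+1)/2}(2+|j|)^{-2}$. By~\eqref{eq:block},
\[
\E D\le\sum_j(2^jn_0)^{-1/2}\int_0^\infty e^{-(g_j+y)^2/4}\,dy\le\frac3{\sqrt{n_0}}.
\]
Let $\Delta_0=4C_1\sqrt{L/n_0}$. If $\Delta_a\ge\Delta_0$, then~\eqref{eq:bonus} gives $b(n)\le\Delta_a/4$ for $n\ge4C_1\sqrt{Ln_0}/\Delta_a$. For such arms,
\[
\Delta_a\,\E\kappa_a(\Delta_a/2)\le4C_1\sqrt{Ln_0}+\Delta_a\sum_{n\ge1}e^{-n\Delta_a^2/32}\le C\sqrt{Ln_0}.
\]
Arms with $\Delta_a<\max\{\Delta_0,2D\}$ together cost at most $T(\Delta_0+2D)$. Each remaining arm is pulled at most $1+\kappa_a(\Delta_a/2)$ times. Take expectations and use $n_0=T/K$.
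\end{proof}

\begin{lemma}\label{lem:fixed}
Fix the instance and $\eps$. Then $\PP(S=\Ss)\to1$. For each $a\notin\Ss$, we have $\PP(a\in S)=O(1/T)$ and $\limsup_T\E N_{a,T}/\log T\le2/\Delta_a^2$. Moreover, both $N_{a,T_1}/\log T$ and $N_{a,T}/\log T$ converge to $2/\Delta_a^2$ in probability.
\end{lemma}

\begin{proof}
Let $a\notin\Ss$ and $0<\delta<\Delta_a/2$. Since $e^{-nb(n)^2/2}\le n/n_0$,
\[
\PP(D>\delta)\le\sum_{n\ge1}\frac n{n_0}e^{-n\delta^2/2}=O(1/T).
\]
Uniformly in $1\le n\le T$, we have $\sqrt n\,b(n)\le(1+o(1))\sqrt{2\log T}$. Put $u_T=(2+\delta)\log T/(\Delta_a-2\delta)^2$. For large $T$, an integer $n\ge u_T$ contributes to $\kappa_a(\delta)$ only if $\widehat\mu_a(n)-\mu_a\ge\delta$. That event has probability at most $e^{-n\delta^2/2}$. Hence $\E(N_{a,T}-u_T)_+=O(1)$ and $\PP(N_{a,T}\ge\sqrt T)=O(1/T)$. Letting $\delta\to0$ proves all the upper bounds.

For the lower bounds, the law of the iterated logarithm gives
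\[
\max_a\max_{n\le T}\sqrt n\,|\widehat\mu_a(n)-\mu_a|=o_{\PP}(\sqrt{\log T}).
\]
At some round up to $T_1$, an arm with count at least $T_1/K-1$ is pulled. At that round every index is at most $\mu^\star+O_{\PP}(\sqrt{\log T/T})$. An optimal arm with count below $\sqrt T$ would have index at least $\mu^\star+(1-o_{\PP}(1))T^{-1/4}\sqrt{\log T}$. For $\eta\in(0,1)$, a suboptimal arm with count below $2(1-\eta)\log T/\Delta_a^2$ would have index at least $\mu_a+(1-o_{\PP}(1))\Delta_a/\sqrt{1-\eta}$. Both are impossible with probability tending to one.
\end{proof}

\begin{lemma}\label{lem:balance}
Let $m\ge2$ and $q=\lfloor T/(4m)\rfloor$. For large $T$ and every $a\in\Ss$, $\PP(N_{a,T_1}>q)\le9e^{-L}$.
\end{lemma}

\begin{proof}
Call an optimal arm $i$ \emph{good} if $\sqrt n\,|\widehat\mu_i(n)-\mu^\star|\le\lambda(n)$ for all $n$. By~\eqref{eq:block}, an arm fails to be good with probability at most $2e^{-L}\sum_j(2+|j|)^{-2}\le3e^{-L}$. By Markov's inequality, outside an event of probability $9e^{-L}$, arm $a$ is good and so are at least $m/2$ optimal arms.

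More than $m/2$ optimal arms have at most $q':=2T_1/m$ pulls by time $T_1$. Outside the exceptional event, one of them is good. After initialization, its index throughout Stage~1 is at least
\[
\mu^\star+\frac{\lambda(q')}{\sqrt{q'}}\ge\mu^\star+\Bigl(\frac q{q'}\Bigr)^{2/5}\frac{\lambda(q)}{\sqrt q}>\mu^\star+\frac{4\lambda(q)}{\sqrt q},
\]
because $q/q'\to37.5>32$. On the other hand, $q\ge n_0/5$ for large $T$, so $\sqrt{2\log_+(n_0/q)}\le\lambda(q)$. Thus $I_a(q)\le\mu^\star+4\lambda(q)/\sqrt q$, and arm $a$ is never pulled at count $q$ in Stage~1.
\end{proof}

\subsection{Proof of Parts (a) and (b)}
Drawing Stage~2 rewards from separate independent streams does not change the law of the experiment. In this representation, Stages~1 and~3 form an initial segment of a $T$-round run of the index rule. Their regret is bounded by Lemma~\ref{lem:minimax}.

Let $M'$ be the sum of the centered rewards in Stage~1, and let $M_j$ be the corresponding sum over the first $j$ pulls of Stage~2. The guard was not violated before the last pull of Stage~2. The gaps of the arms pulled in that stage therefore sum to at most
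\[
T(\mu^\star-\bar R)_++50\sqrt{TL}+\max_j|M_j|+\max_a\Delta_a.
\]
We also have $T(\mu^\star-\bar R)_+\le300\bigl(\sum_a\Delta_aN_{a,T_1}+|M'|\bigr)$. Both noise terms have expectation $O(\sqrt T)$. Lemma~\ref{lem:minimax} and $L\le C\log(1/\eps)$ now give (a).

A suboptimal arm is pulled in Stage~2 only if it belongs to $S$. By Lemma~\ref{lem:fixed}, this adds $O(1)$ to its expected count. The same lemma gives (b).

\subsection{Proof of Parts (c) and (d)}
With probability tending to one, the final count of a suboptimal arm lies between its counts at times $T_1$ and $T$ under the index rule. By Lemma~\ref{lem:fixed}, the arm is stable. If $m=1$, the optimal arm has $N_{a,T}/T\to1$ and is stable too. This proves (c) and (d) for these arms. From now on let $m\ge2$ and $a\in\Ss$, and return to one stream per arm.

\paragraph{Step 1: comparison with a planned count.}
Draw in advance the pairing, the arm $f$ and the coins that will be used if $S=\Ss$. Together with the first $q=\lfloor T/(4m)\rfloor$ entries of the streams, they define targets on the whole probability space. The targets sum to $2mq$. Let $N_a^\circ$ be the target of $a$, increased by $T-2mq$ if $f=a$. Let $W_T^\circ$ be the Wald statistic computed from the first $N_a^\circ$ entries of stream $a$.

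On $\{S=\Ss\}$, the guard can be triggered only if $\max_j(-M_j)>25\sqrt{TL}$ or $TM'/T_1>25\sqrt{TL}$. By~\eqref{eq:max}, each of these events has probability at most $e^{-L}$. Since $f$ is independent of Stage~1, Lemma~\ref{lem:balance} gives
\[
\PP(N_{a,T_1}>q)+\PP\Bigl(f=a,\ \max_{i\in\Ss}N_{i,T_1}>q\Bigr)\le9e^{-L}+\frac1m\cdot9me^{-L}=18e^{-L}.
\]
Steps~1 and~2 of Stage~2 use at most $2mq\le T/2$ pulls, so they fit within the horizon. Consequently, outside an event of probability $20e^{-L}+o(1)$,
\[
N_{a,T}=N_a^\circ-\mathbf 1\{f=a\}\sum_{i\notin\Ss}N_{i,T}.
\]
The last sum is $o_{\PP}(T)$, and $N_a^\circ$ takes at most six deterministic values, all of order $T$. By Kolmogorov's maximal inequality and consistency of the sample variance,
\begin{equation}\label{eq:couple}
W_{a,T}=W_T^\circ+o_{\PP}(1)\quad\text{outside an event of probability }20e^{-L}+o(1).
\end{equation}

\paragraph{Step 2: the limit law.}
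Condition on the pairing and on $f$. Put $j=2$ if $f\ne a$, and $j=2+2m$ otherwise. If $a$ is unpaired, then $W_T^\circ$ is asymptotically standard normal.

If $a$ is paired, then $N_a^\circ/q$ is asymptotically $j-1$, $j$ or $j+1$. Given the streams, these values have probabilities $\pi(Y)/2$, $1-\pi(Y)$ and $\pi(Y)/2$. By the multivariate CLT, $Y$ and the three corresponding Wald statistics converge to a centered Gaussian vector $(Z,Z_{j-1},Z_j,Z_{j+1})$ with standard normal marginals.

Thus $W_T^\circ$ has a continuous limit law, that of a variable $W^\circ$. This law is symmetric because $\pi$ is even. It is within $\eps/2$ of $\mathcal N(0,1)$ in total variation because $\pi\le\eps/2$. Since $20e^{-L}\le\eps/2$, \eqref{eq:couple} proves (c).

\paragraph{Step 3: the targets make the tails lighter.}
Suppose the optimal arms have equal variances. Then $|\operatorname{Corr}(Z,Z_k)|=(2k)^{-1/2}$. Fix $x=z_\alpha$ with $\alpha\in[\eps,1/4]$, so that $0.67\le x\le1/\omega$. Define
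\[
H(s)=e^{s^2/2}\int_{-x}^x\cos(sw)\phi(w)\,dw,\qquad s_k=\frac\omega{\sqrt{2k}},\qquad G(k)=H(s_k).
\]
Conditioning on $Z_k$ gives $\E[\cos(\omega Z);|Z_k|\le x]=e^{-\omega^2/2}G(k)$. The constant part of $\pi$ has no effect on the law of $W^\circ$. For a paired arm, the conditional probability of $\{|W^\circ|\le x\}$ therefore equals
\begin{equation}\label{eq:gain}
1-2\alpha+\frac\eps8e^{-\omega^2/2}\bigl[G(j-1)-2G(j)+G(j+1)\bigr].
\end{equation}
Differentiating under the integral sign,
\[
H'(s)=e^{s^2/2}\int_{-x}^x\frac{d}{dw}\bigl[\phi(w)\sin(sw)\bigr]\,dw=2e^{s^2/2}\phi(x)\sin(sx).
\]
Hence $-G'(k)=\chi(k)/k$, where $\chi(k)=\phi(x)e^{s_k^2/2}s_k\sin(s_kx)$. Since $s_kx\le1$, the function $\chi$ is positive and decreasing on $[1,\infty)$. The bracket in~\eqref{eq:gain} is
\[
\int_{j-1}^j\Bigl(\frac{\chi(k)}k-\frac{\chi(k+1)}{k+1}\Bigr)dk\ge\chi(j)\log\frac{j^2}{j^2-1}>0.
\]
For $j=2$ we have $\chi(2)\ge\omega^2x\phi(x)/5$, because $\sin t\ge0.8t$ on $[0,1]$. Moreover, $\omega^2\ge\eps$ and $x\phi(x)\ge x^2\bPhi(x)\ge0.44\eps$. Arm $a$ is paired and different from $f$ with probability at least $1/3$. Averaging~\eqref{eq:gain} and using symmetry, for either sign,
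\[
\PP(\pm W^\circ>z_\alpha)\le\alpha-\frac12\cdot\frac13\cdot\frac{e^{-1/2}}8\cdot\frac{0.44}5\log\frac43\cdot\eps^3\le\alpha-2\cdot10^{-4}\eps^3.
\]
Finally, $20e^{-L}=20e^{-12}\eps^3<2\cdot10^{-4}\eps^3$. Together with~\eqref{eq:couple}, this proves (d). \qed

\end{document}
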